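# Adaptive discovery in extended feature allocation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended feature allocation models let the labels of observed features inform the prediction of unseen ones. Under a determinantal prior, for example, repeated surveys of a forest produce a map of where the missing trees are likely to stand. We ask how much a surveyor can gain by acting on such a map. Over all adaptive designs and all determinantal priors with constant intensity and i.i.d. detection probabilities from a given law, we find the least effort needed to match $n$ complete surveys. The answer is explicit up to an additive error of at most a quarter of the mean detection probability, uniformly in $n$. We also show that, with the budget of $n$ complete surveys, adaptivity multiplies the expected number of discoveries by at most $e/(e-1)$. For the much larger class of sub-Poisson priors, with arbitrary costs and budgets, the corresponding factor is $e$. Both constants are optimal.

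## 1 Introduction

### 1.1 Background and motivation

Feature allocation models, of which the Indian buffet process is the prototype (Griffiths and Ghahramani, 2011), describe observations that each display a finite set of features. One of their main uses is to predict the features that a sample has missed; see James (2017), Masoero et al. (2022), Ghilotti et al. (2026) and Colombi et al. (2026). In most of this literature a label only serves to tell features apart.

Beraha, Camerlenghi and Ghilotti (2025) model labels and feature probabilities jointly through a point process. In their forestry application the labels are tree locations, each observation is a survey that overlooks some trees, and the prior on the locations is a determinantal point process (DPP). The posterior then indicates where the unseen trees are likely to be. However, every survey in their model covers the whole forest, so this information is never used to collect data. A surveyor who had it would avoid the neighbourhoods of known trees and return to suspicious gaps. How much work would this save?

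Classical search theory answers such questions for a single target (Koopman, 1957; Stone, 1975). Adaptive designs have also been developed for clustered populations (Thompson, 1990) and for species discovery (Battiston et al., 2018). The closest results to ours are the bounds on adaptivity gaps in stochastic optimization: $e/(e-1)$ for submodular rewards under a matroid constraint (Asadpour and Nazerzadeh, 2016), and $2$ under general probing constraints (Bradac et al., 2019). These assume independent items, whereas here any gain comes from dependence among the labels. The posterior of a DPP given an incomplete observation is known (Claeys and Glesner, 2023; Beraha et al., 2025), but we know of no result on how far it can be exploited.

### 1.2 Our contributions

Our main result is a family of inequalities between the discoveries and the effort of an arbitrary adaptive design under an arbitrary determinantal prior. The proof pairs a matrix martingale, which describes the posterior, with a matrix that measures how unevenly the forest has been searched.

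The inequalities have two sharp consequences for forests of constant intensity. Let $p_j$ be the expected fraction of trees found by $j$ complete surveys, and let $\theta\le1$ bound the eigenvalues of the kernel. First, the largest possible saving in reaching the fraction $p_n$ is
$$
\theta\sum_{j=1}^n\frac{p_{j-1}+p_j}{2}
$$
surveys, up to an error of at most $\theta^2p_1/4$. Second, with the effort of $n$ complete surveys no design finds an expected fraction larger than $p_n\,e/(e-1)$.

We then consider all priors whose factorial moment measures are dominated by those of the Poisson process with the same mean. These may have infinitely many features, and probabilities that depend on the labels. We show that adaptivity gains at most a factor $e$, and we construct priors that approach this factor.

### 1.3 Outline of the paper

Section 2 introduces adaptive designs for extended feature models. Section 3 treats determinantal priors, and Section 4 treats sub-Poisson priors. Section 5 discusses what remains open. All proofs are in the supplementary material.

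## 2 Adaptive surveys in extended feature models

### 2.1 Background on point processes

Let $\mathbb X$ be a Polish space with a finite diffuse measure $dx$, which we call area. For a point process $\Phi$, write $M_\Phi$ for its mean measure and $M_\Phi^{(k)}$ for its $k$-th factorial moment measure.

Let $C(x,y)=\sum_i\lambda_i\varphi_i(x)\overline{\varphi_i(y)}$, where the $\varphi_i$ are orthonormal in $L^2(\mathbb X)$, $0\le\lambda_i\le1$ and $0<\sum_i\lambda_i<\infty$. A point process $\xi$ on $\mathbb X$ is a DPP with kernel $C$ if $M^{(k)}_\xi$ has density $\det\{C(x_i,x_j)\}_{i,j\le k}$ for every $k$. We write $\|C\|=\max_i\lambda_i$. The Gaussian kernel $\rho\exp(-|x-y|^2/\alpha^2)$ on a planar window, used by Beraha et al. (2025), has $\|C\|\le\pi\rho\alpha^2$; see Lavancier et al. (2015).

We call $\Phi$ *sub-Poisson* if $M^{(k)}_\Phi\le M_\Phi^{\otimes k}$ for all $k$. This is the $\alpha$-weakly sub-Poisson property of Błaszczyszyn and Yogeshwaran (2014). It holds for DPPs by Hadamard's inequality, and it is preserved by independent marking and by restriction.

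### 2.2 Model definition

An extended feature model is specified by a point process $\Psi=\sum_\ell\delta_{(X_\ell,S_\ell)}$ on $\mathbb X\times(0,1]$. We assume $\int s\,M_\Psi(dx\,ds)<\infty$. Given $\Psi$, let $Y_{j,\ell}$ be independent Bernoulli variables with means $S_\ell$. Feature $\ell$ is recorded on the $j$-th visit to its label if $Y_{j,\ell}=1$. The usual observations $Z_j=\sum_\ell Y_{j,\ell}\delta_{X_\ell}$ visit all of $\mathbb X$, and we call them *complete surveys*.

An *adaptive design* visits, at each stage $t=1,2,\dots$, a possibly empty set $A_t\subset\mathbb X$. This set may depend on all earlier records and on an independent random variable $\omega$. We only require that $\mathbf 1_{A_t}(x)$ be jointly measurable in $x$ and these arguments. The design is *blind* if the sets depend on $\omega$ alone.

Let $m_t(x)=\sum_{i\le t}\mathbf 1_{A_i}(x)$, let $m=\lim_t m_t$ count all visits, and let $K$ be the number of distinct features recorded. Put
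$$
\Lambda=\int\{1-(1-s)^{m(x)}\}\,M_\Psi(dx\,ds).\tag{1}
$$
A blind design has $\mathsf E K=\mathsf E\Lambda$, so its yield depends on the prior only through the mean measure. Under a Poisson prior this equality holds for every design. This is the counterpart, for designs, of the first sufficientness postulate of Beraha et al. (2025).

## 3 Adaptive discovery under determinantal priors

Throughout this section the labels form a DPP $\xi$ with $\|C\|\le\theta\le1$. The $S_\ell$ are i.i.d. from a law $H\ne\delta_1$ on $(0,1]$, independently of the labels. Let $N=\mathsf E\,\xi(\mathbb X)$. The *coverage* and the *effort* of a design are
$$
c=\frac{\mathsf EK}{N},\qquad b=\frac1N\,\mathsf E\int m(x)\,C(x,x)\,dx .
$$
When the intensity $C(x,x)$ is constant, $b$ is the expected area surveyed, counted with repetitions and divided by the area of $\mathbb X$. In particular, $n$ complete surveys have effort $n$ and coverage $p_n=1-\varepsilon_n$, where
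$$
\varepsilon_j=\int(1-s)^jH(ds).
$$

### 3.1 A general inequality

We decompose coverage and effort according to the number of visits. Let $Nc_j$ be the expected number of features first recorded on the $j$-th visit to their label, and let $Nb_j=\mathsf E\int_{\{m\ge j\}}C(x,x)\,dx$. Then $c=\sum_{j\ge1}c_j$ and $b=\sum_{j\ge1}b_j$. Define
$$
q_j=1-\theta+\theta\varepsilon_j,\qquad a_j=4\,\frac{\sqrt{q_{j-1}}-\sqrt{q_j}}{\sqrt{q_{j-1}}+\sqrt{q_j}} .
$$

**Theorem 1.** *For every adaptive design and every integer $d\ge0$,*
$$
\theta\sum_{j>d}c_j\le\sum_{j>d}a_jb_j .\tag{2}
$$

To interpret (2), take $\theta=1$, $d=0$ and $H=\delta_s$. It becomes
$$
c\le\frac{4s}{(1+\sqrt{1-s})^2}\,b=s\,\{1+s/2+O(s^2)\}\,b .
$$
The first complete survey achieves coverage $s$ with unit effort. Thus, when detection is weak, no design has an appreciably higher yield per unit of effort than that first survey, which used no data at all. Adaptivity can only postpone diminishing returns.

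**Remark 1.** There is no corresponding pointwise bound on the posterior. Suppose that the forest consists of one uniformly located tree, which is a DPP of rank one. After a long and fruitless search of all but a fraction $\delta$ of the area, the posterior intensity on the remainder is nearly $1/\delta$ times the prior intensity. Theorem 1 shows that, on average, creating such opportunities costs about as much as they return, or more.

### 3.2 Sharp bounds on effort and coverage

Let $B_n(H,\theta)$ be the infimum of the effort over all kernels with $\|C\|\le\theta$ and all adaptive designs with coverage at least $p_n$.

**Theorem 2.** *For every $n\ge1$,*
$$
\sum_{j=1}^n\left(\frac{\sqrt{q_{j-1}}+\sqrt{q_j}}2\right)^2\le B_n(H,\theta)\le\sum_{j=1}^n\frac{q_{j-1}+q_j}2 .\tag{3}
$$
*The two bounds differ by at most $\theta^2p_1/4$. The upper bound holds even if the infimum is restricted to kernels of constant intensity.*

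Since $q_j=1-\theta p_j$, this is the saving announced in Section 1.2. The upper bound comes from the *cell prior*. Divide $\mathbb X$ into cells of equal area, and let each cell independently contain one uniformly located tree with probability $\theta$, and none otherwise. The design sweeps each cell up to $n$ times and abandons it as soon as a tree is found.

Hence, up to the error in (3), the best that any determinantal prior allows is to stop searching one cell's worth of area for each tree found. Møller and O'Reilly (2021) showed that conditioning a DPP to contain a given point removes at most one other point. Theorem 2 is a sequential statement in the same spirit, which also accounts for everything learned from unsuccessful visits.

We next fix the budget and compare discoveries.

**Theorem 3.** *Let $n\ge1$ be an integer. Every adaptive design with effort at most $n$ has coverage*
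$$
c\le\min\{1,-\log(1-p_n)\}\le\frac e{e-1}\,p_n .
$$
*No smaller constant is valid for all $C$, $H$ and $n$, even among kernels of constant intensity.*

**Remark 2.** Regular spacing alone implies no such bounds. Let the labels be a lattice of $N$ points in $[0,1)$ with a uniform random shift, and let $H=\delta_s$. Finding one point reveals all the others. Full coverage then requires effort at most $1/(Ns)$, which tends to zero as $N$ grows.

### 3.3 An illustration with the spruce surveys

Beraha et al. (2025) simulate $n\in\{10,20,30\}$ complete surveys of a stand of Norwegian spruces, with $H=\mathrm{Beta}(1,20)$. For this law $\varepsilon_j=20/(20+j)$. With $\theta=1$ the two sides of (3) differ by less than $0.002$ at these sample sizes, and they give the following values.

| Complete surveys $n$ | Coverage $p_n$ | Least effort $B_n(H,1)$ | Largest saving |
|---|---|---|---|
| 10 | 0.33 | 8.1 | 19% |
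| 20 | 0.50 | 13.9 | 31% |
| 30 | 0.60 | 18.3 | 39% |

These limits hold for every determinantal model of the stand, and they require neither a fitted kernel nor the solution of a control problem. For a Gaussian kernel, the bounds on the savings may be multiplied by $\pi\rho\alpha^2$, up to the error in Theorem 2.

## 4 Adaptive discovery under sub-Poisson priors

Section 3 assumed a common law for the feature probabilities and a cost proportional to the intensity. We now drop these assumptions, together with the determinantal structure.

Any adaptive design has a blind version, obtained by running it on a forest simulated from the prior and then making the same visits in the real forest. The blind version has the same cost distribution, however the cost of a sequence of visits is defined. Its expected number of discoveries is $\mathsf E\Lambda$, with $\Lambda$ as in (1).

**Theorem 4.**

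*(i) If $\Psi$ is sub-Poisson, every adaptive design satisfies $\mathsf EK\le e\,\mathsf E\Lambda$.*

*(ii) For every $\gamma<e$ there are a sub-Poisson prior on a bounded interval, with constant intensity and $S_\ell\equiv1$, and an adaptive design with the following property. Its expected number of discoveries exceeds $\gamma$ times that of every blind design with the same expected surveyed area.*

In the prior of part (ii), the interval contains rare dense blocks. The positions of the points in a dense block, taken together, encode the location of the next dense block. Any proper subset of these positions is uniformly distributed, which keeps the factorial moments small.

## 5 Discussion

Determinantal priors make observed labels useful for planning surveys, and Theorems 2 and 3 give the extent of that usefulness. The possible saving is governed by the largest eigenvalue of the kernel and by the accumulation curve of complete surveys. It is a small fraction of the total effort whenever the target coverage is low.

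Some questions remain. The cell prior has constant intensity but is not stationary, and we do not know how closely stationary kernels can approach (3). We have also not determined the best constant in Theorem 4(i) for determinantal priors alone. The cell prior with $\theta=1$ and perfect detection achieves full coverage with effort arbitrarily close to $1/2$, so that constant lies in $[2,e]$. Finally, our proof of Theorem 1 relies on linear algebra, and it would be interesting to know whether the inequality extends to other negatively dependent priors.

---

# Supplementary material

## Organization of the supplementary material

Section S1 describes the posterior under an adaptive design. Section S2 constructs the matrix martingale and proves Theorem 1. Section S3 deduces Theorems 2 and 3, and Section S4 proves Theorem 4.

In proving Theorems 1 and 4(i) we assume that the design stops after a fixed number $T$ of stages. The general statements follow by monotone convergence as $T\to\infty$.

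## S1 The posterior under an adaptive design

Let $\Phi$ be the point process with points $z_\ell=(X_\ell,S_\ell,(Y_{j,\ell})_{j\ge1})$, and let $\mathbb E$ be its state space. For $z=(x,s,y)$, let $J(z)=\inf\{j:y_j=1\}$. The features discovered by stage $t$ are the points of $\Phi$ in
$$
D_t=\{z:J(z)\le m_t(x)\},\qquad D_0=\emptyset .
$$
Write $\Phi_t$ for the restriction of $\Phi$ to $D_t$, and let $\mathcal F_t=\sigma(\omega,\Phi_1,\dots,\Phi_t)$. This filtration contains all the records. Hence $A_t$, $m_t$ and $D_t$ are determined by $\mathcal F_{t-1}$.

Given a finite measure $\nu$ on $\mathbb E$ and a set $D\subset\mathbb E$, we integrate over finite configurations in $D$ with the notation
$$
\int_DF(\zeta)\,d\zeta=\sum_{k\ge0}\frac1{k!}\int_{D^k}F(\delta_{z_1}+\dots+\delta_{z_k})\,\nu(dz_1)\cdots\nu(dz_k).
$$
If $\Phi$ has density $f$ with respect to $d\zeta$, its factorial moment densities with respect to the powers of $\nu$ are $\int_{\mathbb E}f(\eta+\zeta)\,d\zeta$.

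**Lemma S1.** *Suppose that $\Phi$ has density $f$ under $\mathsf P$. Let $\mathsf P_0$ be the law under which the same design is run on a Poisson process with intensity $\nu$.*

*(i) Under $\mathsf P_0$, given $\mathcal F_t$, the process $\Phi-\Phi_t$ is Poisson on $D_t^c$ with intensity $\nu$.*

*(ii) Under $\mathsf P$, given $\mathcal F_t$, its density on configurations in $D_t^c$ is proportional to $f(\Phi_t+\cdot\,)$.*

*(iii) The density of $\mathsf P$ with respect to $\mathsf P_0$ on $\mathcal F_t$ is $e^{\nu(D_t)}\int_{D_t^c}f(\Phi_t+\zeta)\,d\zeta$.*

*Proof.* Part (i) holds for $t=0$. Suppose that it holds for $t-1$. Given $\mathcal F_{t-1}$, the set $D_t$ is fixed, and the restrictions of $\Phi$ to $D_t\setminus D_{t-1}$ and to $D_t^c$ are independent Poisson processes. This proves (i) for $t$. Since $d\mathsf P/d\mathsf P_0=e^{\nu(\mathbb E)}f(\Phi)$, parts (ii) and (iii) follow from (i) and Bayes' formula. ∎

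## S2 Proof of Theorem 1

Let $K^{>d}$ count the discovered features with $J>d$. We must prove
$$
\theta\,\mathsf EK^{>d}\le\sum_{d<j\le T}a_j\,\mathsf E\int_{\{m_T\ge j\}}C(x,x)\,dx .\tag{S1}
$$

### S2.1 Reduction to finite rank

By Theorem 7 of Hough et al. (2006), $\xi$ can be generated by retaining each $\varphi_i$ independently with probability $\lambda_i$, and then sampling the DPP whose kernel projects onto the span of the retained functions. The number of points equals the number of retained functions.

Let $C_r$ have eigenvalues $(1-1/r)\lambda_i$ for $i\le r$, and zero otherwise. The representation above couples its DPP $\xi_r$ with $\xi$ so that $\xi_r(\mathbb X)\le\xi(\mathbb X)$ and $\mathsf P(\xi_r\ne\xi)\to0$. We use the same marks and the same $\omega$ when the two processes agree. Moreover, $C_r(x,x)\to C(x,x)$ in $L^1$, and $a_j$ is continuous in $\theta$ because $\varepsilon_j>0$. By dominated convergence, (S1) for $(C_r,(1-1/r)\theta)$ implies (S1) for $(C,\theta)$. We may therefore assume that $C$ has at most $r$ nonzero eigenvalues and that $\theta<1$.

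Let $v(x)\in\mathbb C^r$ have coordinates $(\lambda_i/\theta)^{1/2}\,\overline{\varphi_i(x)}$. Then $C(x,y)=\theta\,v(x)^*v(y)$ and $\int vv^*dx=\operatorname{diag}(\lambda_i/\theta)\le I$. Inequalities between Hermitian matrices always refer to the positive semidefinite order.

Let $Q$ be the law of the mark $(S_\ell,(Y_{j,\ell})_j)$, put $\nu=\theta\,dx\otimes Q$, and write $v(z)=v(x)$. With respect to $\nu$, the process $\Phi$ is determinantal with kernel $v(z)^*v(z')$. Define
$$
\Sigma_t=I-\int_{D_t}vv^*d\nu,\qquad\Sigma_*=I-\int_{\mathbb E}vv^*d\nu .
$$
Both matrices are at least $(1-\theta)I$.

### S2.2 A matrix martingale

For a positive definite matrix $A$ and a finite configuration $\eta$, let $V$ be the matrix with columns $v(z)$, $z\in\eta$. Set
$$
\Delta(A;\eta)=\det A\,\det(V^*A^{-1}V),\qquad
G(A;\eta)=A^{-1}-A^{-1}V(V^*A^{-1}V)^{-1}V^*A^{-1}.
$$
For empty $\eta$ these are $\det A$ and $A^{-1}$. If the columns of $V$ are dependent, then $\Delta=0$ and we put $G=0$. In all cases $A^{1/2}GA^{1/2}$ is an orthogonal projection, so $0\le G\le A^{-1}$.

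The next lemma adapts to our designs the martingale property of conditional kernels due to Bufetov et al. (2021). A related identity for volume sampling appears in Dereziński and Warmuth (2018).

**Lemma S2.** *The matrices $G_t=G(\Sigma_t;\Phi_t)$ form a bounded $(\mathcal F_t)$-martingale. Given $\mathcal F_t$, the mean measure of $\Phi-\Phi_t$ is $v(z)^*G_tv(z)\,\nu(dz)$ on $D_t^c$.*

*Proof.* We first claim that, for every measurable $D\subset\mathbb E$,
$$
\int_D\Delta(A;\eta+\zeta)\,d\zeta=\Delta\Big(A+\int_Dvv^*d\nu\,;\,\eta\Big).\tag{S2}
$$
For empty $\eta$, this is the Fredholm expansion of $\det(I+A^{-1}\int_Dvv^*d\nu)$, multiplied by $\det A$. In general, $\Delta(A;\eta)$ is the coefficient of $\prod_{z\in\eta}h_z$ in $\det\{A+\sum_{z\in\eta}h_zv(z)v(z)^*\}$. We thus obtain (S2) from the empty case by replacing $A$ with $A+\sum_{z\in\eta}h_zv(z)v(z)^*$ and comparing coefficients.

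Take $A=\Sigma_*$ and $D=\mathbb E$ in (S2). This shows that $\Delta(\Sigma_*;\cdot\,)$ is a probability density with factorial moment densities $\det(V^*V)$. Factorial moment measures determine the law of a process with at most $r$ points, so it is the density of $\Phi$. By Lemma S1(ii) and (S2), the conditional density of $\Phi-\Phi_t$ is
$$
\Delta(\Sigma_*;\Phi_t+\zeta)\big/\Delta(\Sigma_t;\Phi_t).\tag{S3}
$$
By (S2) again, its mean measure has density $\Delta(\Sigma_t;\Phi_t+\delta_z)/\Delta(\Sigma_t;\Phi_t)$. The Schur complement formula identifies this ratio with $v(z)^*G_tv(z)$.

The derivative of $\Delta(A;\eta)$ in a Hermitian direction $B$ is $\Delta(A;\eta)\operatorname{tr}\{G(A;\eta)B\}$. Both sides of (S2) are polynomials in $A$. Differentiating at $A=\Sigma_*$, with $D=D_t^c$ and $\eta=\Phi_t$, gives
$$
\int_{D_t^c}\Delta(\Sigma_*;\Phi_t+\zeta)\,G(\Sigma_*;\Phi_t+\zeta)\,d\zeta=\Delta(\Sigma_t;\Phi_t)\,G_t .
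$$
By (S3), this says that $G_t=\mathsf E\{G(\Sigma_*;\Phi)\mid\mathcal F_t\}$. Finally, $0\le G_t\le(1-\theta)^{-1}I$. ∎

### S2.3 A matrix inequality

Adjoin to $\mathbb X$ a further $r$ points of unit mass, and at the $i$-th of them let $v$ be $(1-\lambda_i/\theta)^{1/2}$ times the $i$-th coordinate vector. These points carry no features and are never visited. For a bounded real function $u$ on the enlarged space, write
$$
\langle u\rangle=\int u\,vv^*dx .
$$
This map is linear and order preserving, and $\langle1\rangle=I$. Since $\theta\,Q(J\le j)=1-q_j$, we have $\Sigma_t=\langle q_{m_t}\rangle$. We also have the inequality of Kadison (1952), which here follows from
$$
\langle u^2\rangle-\langle u\rangle^2=\int(uI-\langle u\rangle)\,vv^*\,(uI-\langle u\rangle)\,dx\ge0 .\tag{S4}
$$

Fix $d$ and define
$$
u_t(x)=\sqrt{q_{\max\{m_t(x),\,d\}}},\qquad
U_t=\langle u_{t-1}^2-u_t^2\rangle,\qquad
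W_t=\langle u_t^2\rangle-\langle u_t\rangle^2 .
$$
By (S4), $W_t\ge0$. Since $u_0$ is constant, $W_0=0$. Let $\alpha_t(x)=a_{m_t(x)}$ if $x\in A_t$ and $m_t(x)>d$, and let $\alpha_t(x)=0$ otherwise.

**Lemma S3.** *If $0\le G\le\Sigma_{t-1}^{-1}$, then*
$$
\operatorname{tr}\big[G\,\{U_t+2(W_t-W_{t-1})\}\big]\le\operatorname{tr}\langle\alpha_t\rangle .
$$

*Proof.* Put $h=u_{t-1}-u_t\ge0$, $\bar u=(u_{t-1}+u_t)/2>0$ and $R=\langle\bar u\rangle$. Then
$$
\alpha_t=2h/\bar u,\qquad U_t=\langle2h\bar u\rangle,\qquad
\langle u_{t-1}\rangle^2-\langle u_t\rangle^2=R\langle h\rangle+\langle h\rangle R .
$$
Completing the square gives
$$
\begin{aligned}
U_t+2(W_t-W_{t-1})&=R\langle2h\rangle+\langle2h\rangle R-\langle2h\bar u\rangle\\
&=R\langle\alpha_t\rangle R-\int\alpha_t\,(R-\bar uI)\,vv^*\,(R-\bar uI)\,dx\\
&\le R\langle\alpha_t\rangle R .
\end{aligned}
$$
Since $\bar u^2\le u_{t-1}^2\le q_{m_{t-1}}$, inequality (S4) yields $R^2\le\langle\bar u^2\rangle\le\Sigma_{t-1}$. Thus $R\,\Sigma_{t-1}^{-1/2}$ is a contraction, and $RGR\le R\,\Sigma_{t-1}^{-1}R\le I$. As $\langle\alpha_t\rangle\ge0$, we conclude that
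$$
\operatorname{tr}(GR\langle\alpha_t\rangle R)=\operatorname{tr}(RGR\,\langle\alpha_t\rangle)\le\operatorname{tr}\langle\alpha_t\rangle .\qquad∎
$$

### S2.4 Conclusion of the proof

The features discovered at stage $t$ are the points of $\Phi$ with $x\in A_t$ and $J=m_t(x)$. Since $\theta\,Q(J=j)=q_{j-1}-q_j$, Lemma S2 shows that the number of them with $J>d$ has conditional mean $\operatorname{tr}(G_{t-1}U_t)$ given $\mathcal F_{t-1}$. Hence
$$
\mathsf EK^{>d}=\sum_{t=1}^T\mathsf E\operatorname{tr}(G_{t-1}U_t).
$$
The matrix $W_t$ is bounded and $\mathcal F_{t-1}$-measurable. The martingale property therefore gives $\mathsf E\operatorname{tr}(G_{t-1}W_t)=\mathsf E\operatorname{tr}(G_tW_t)$, and so
$$
\sum_{t=1}^T\mathsf E\operatorname{tr}\{G_{t-1}(W_t-W_{t-1})\}=\mathsf E\operatorname{tr}(G_TW_T)\ge0 .
$$
Apply Lemma S3 with $G=G_{t-1}$, take expectations and sum over $t$. Using $|v(x)|^2=C(x,x)/\theta$, we obtain
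$$
\mathsf EK^{>d}\le\mathsf E\sum_{t=1}^T\operatorname{tr}\langle\alpha_t\rangle
=\frac1\theta\,\mathsf E\int_{\mathbb X}\ \sum_{d<j\le m_T(x)}a_j\,C(x,x)\,dx .
$$
This is (S1). ∎

## S3 Proofs of Theorems 2 and 3

The number $q_j$ is the $j$-th moment of a variable that equals $1$ with probability $1-\theta$ and equals $1-S$, with $S\sim H$, otherwise. The Cauchy–Schwarz inequality gives $q_j^2\le q_{j-1}q_{j+1}$. Since $H\ne\delta_1$, the sequence $(q_j)$ is positive and strictly decreasing. Consequently
$$
a_j=4\tanh\{\tfrac14\log(q_{j-1}/q_j)\}\tag{S5}
$$
is positive and nonincreasing in $j$.

### S3.1 Proof of Theorem 2

*Lower bound.* Put $w_0=0$ and $w_j=1/a_j$ for $j\ge1$, so that $(w_j)$ is nondecreasing. Multiply (2) by $w_{d+1}-w_d$ and sum over $d\ge0$. All terms are nonnegative, and we get
$$
\theta\sum_{j\ge1}w_jc_j\le\sum_{j\ge1}w_ja_jb_j=b .
$$
Let $\pi_j=\varepsilon_{j-1}-\varepsilon_j$. The expected number of features with $J=j$, discovered or not, is $N\pi_j$, so $0\le c_j\le\pi_j$. If $c\ge p_n=\sum_{j\le n}\pi_j$, then
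$$
\sum_{j\ge1}w_jc_j-\sum_{j\le n}w_j\pi_j\ge w_n\Big\{\sum_{j>n}c_j-\sum_{j\le n}(\pi_j-c_j)\Big\}\ge0 .
$$
The lower bound follows because
$$
\theta w_j\pi_j=\frac{q_{j-1}-q_j}{a_j}=\frac{(\sqrt{q_{j-1}}+\sqrt{q_j})^2}4 .
$$

*Upper bound.* The cell prior is determinantal. Its kernel equals $\theta$ divided by the cell area when both arguments lie in the same cell, and zero otherwise. It has constant intensity and $\|C\|=\theta$.

Divide each cell into $L$ pieces of equal area. Visit the pieces cyclically, and leave the cell at the first discovery or after $n$ sweeps. A tree is discovered exactly when $J\le n$, so the coverage is $p_n$. In sweep $j$, piece $i$ is visited with probability $q_{j-1}-(i-1)(q_{j-1}-q_j)/L$. Averaging over $i$ and summing over $j$ gives
$$
b=\sum_{j=1}^n\frac{q_{j-1}+q_j}2+\frac{1-q_n}{2L}.
$$
Now let $L\to\infty$.

*Difference of the bounds.* The difference is $\frac14\sum_{j\le n}(\sqrt{q_{j-1}}-\sqrt{q_j})^2$. The sequence $(\sqrt{q_j})$ is log-convex, hence convex, so each decrement is at most $1-\sqrt{q_1}\le\theta p_1$. The decrements sum to $1-\sqrt{q_n}\le\theta$. The difference is therefore at most $\theta^2p_1/4$. ∎

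### S3.2 Proof of Theorem 3

Use Theorem 1 with $\theta=1$ and $d=0$. We have $0\le b_j\le1$ and $\sum_jb_j\le n$, and $(a_j)$ is nonincreasing. Together with (S5) and $\tanh y\le y$ for $y\ge0$, this gives
$$
c\le\sum_{j\ge1}a_jb_j\le\sum_{j=1}^na_j\le\sum_{j=1}^n\log\frac{\varepsilon_{j-1}}{\varepsilon_j}=-\log(1-p_n).
$$
Also $c\le1$. For $y=\min\{1,-\log(1-p_n)\}$, concavity gives $p_n\ge1-e^{-y}\ge(1-e^{-1})y$, which is the second inequality.

For sharpness, take the cell prior with $\theta=1$ and $H=\delta_{1/n}$, where $n\ge2$. Visit each cell until its tree is found. The coverage is $1$ and the effort is $n$, whereas $p_n=1-(1-1/n)^n\to1-e^{-1}$. ∎

## S4 Proof of Theorem 4

### S4.1 Proof of point (i)

A design with $T$ stages sees only the points of $\Phi$ with $J\le T$. Restrict $\Phi$ and $\mathbb E$ to this set, and take $\nu=M_\Phi$. The total mass of $\nu$ is at most $T\int s\,M_\Psi(dx\,ds)<\infty$, and $\nu(D_T)=\Lambda$.

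The process $\Phi$ is sub-Poisson. Its Janossy measures are dominated by its factorial moment measures, so it has a density $f$. This density satisfies $\int_{\mathbb E}f(\eta+\zeta)\,d\zeta\le1$ for almost every $\eta$. By the multivariate Mecke formula, $\mathsf P_0$-almost surely this bound holds for all subconfigurations $\eta$ of $\Phi$, and in particular for $\Phi_T$. Lemma S1(iii) then gives $d\mathsf P/d\mathsf P_0\le e^\Lambda$ on $\mathcal F_T$.

By Lemma S1(i), under $\mathsf P_0$ and given $\mathcal F_{t-1}$, the number of discoveries at stage $t$ is Poisson with mean $\nu(D_t\setminus D_{t-1})$. Conditioning stage by stage gives $\mathsf E_0\exp\{K-(e-1)\Lambda\}=1$. Hence
$$
\mathsf E\exp(K-e\Lambda)\le\mathsf E_0\exp\{K-(e-1)\Lambda\}=1,
$$
and Jensen's inequality yields $\mathsf EK\le e\,\mathsf E\Lambda$. ∎

### S4.2 Proof of point (ii)

*Construction.* For a large integer $k$, set
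$$
l=\lceil(k!)^{1/k}\rceil,\qquad\beta=1/k!,\qquad\mu=l+\beta(k-l).
$$
Then $2\le l<k$ and $k!\le\mu^k$. By Stirling's formula, $k/\mu\to e$ as $k\to\infty$.

Declare each block $[i-1,i)$, $i\ge1$, *dense* with probability $\beta$, independently. The distance $\Gamma_i$ from block $i$ to the next dense block has the geometric law $\tau(g)=(1-\beta)^{g-1}\beta$, $g\ge1$. Fix a measurable map $\chi$ on $[0,1)$ that sends the uniform law to $\tau$.

Given the set of dense blocks, fill the blocks independently. A block that is not dense receives $l$ independent uniform points. A dense block $i$ receives $k$ uniform points conditioned on
$$
\chi(x_1+\dots+x_k\bmod1)=\Gamma_i .
$$
As in the classical construction of variables with limited independence, any $k-1$ of these points are independent and uniform. The process therefore has constant intensity $\mu$.

*The process is sub-Poisson.* Consider a finite configuration with $j_i$ points in block $i$. Its factorial moment density vanishes if some $j_i>k$, so assume that all $j_i\le k$. Call block $i$ *full* if $j_i=k$, and in that case let $g_i$ be the value of $\chi$ at the sum of its points modulo one. Write $N_i$ for the number of points of the process in block $i$, and $(N)_j$ for the falling factorial. The factorial moment density is
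$$
\mathsf E\Big[\prod_i(N_i)_{j_i}\prod_{i\text{ full}}\frac{\mathbf 1\{\Gamma_i=g_i\}}{\tau(g_i)}\Big].\tag{S6}
$$

For a nonzero contribution, each full block $i$ and its *target* $i+g_i$ must be dense, and the blocks between them must not be. If these requirements conflict, (S6) vanishes. Otherwise the index sets $\{i+1,\dots,i+g_i\}$, for full $i$, are disjoint. The probabilities of their prescribed states cancel the denominators $\tau(g_i)$, and a factor $\beta$ remains for each full block that is not a target.

The full blocks and their targets form disjoint chains. Each chain starts with a full block that is not a target and ends with a target that is not full. Thus (S6) is a product of factors of three kinds.

- A chain with $h$ full blocks, and $j$ points in its last block, contributes $\beta(k!)^h(k)_j\le(k!)^h\le\mu^{kh+j}$.
- A block with $j$ points that is required not to be dense contributes $(l)_j\le\mu^j$.
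- Any other block with $j$ points contributes $(1-\beta)(l)_j+\beta(k)_j$. This equals $\mu^j$ for $j\le1$. For $j\ge2$ it is at most $(l^j-1)+1\le\mu^j$.

Hence (S6) is at most $\mu^{\sum_ij_i}$, as required.

*The design.* Take all $S_\ell=1$. Visit blocks $1,2,\dots$ until one with $k$ points is found. Its points determine the next dense block through $\chi$. Follow these indications until $L$ dense blocks have been visited. This design discovers at least $kL$ features, and its expected surveyed area is $\beta^{-1}+L-1$. A blind design with at most this expected area has expected number of discoveries at most $\mu(\beta^{-1}+L-1)$.

Given $\gamma<e$, choose $k$ with $k/\mu>\gamma$, and then $L$ with $kL>\gamma\mu(\beta^{-1}+L-1)$. Finally, restrict the process to $[0,M)$ for an integer $M$, and stop the design when it would leave this interval. The restricted process is sub-Poisson, and the surveyed area does not increase. By monotone convergence, the expected number of discoveries still exceeds $\gamma\mu(\beta^{-1}+L-1)$ when $M$ is large. ∎
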